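\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}{\mathrm{ip}}
\newcommand{\cip}{\mathrm{ip}^{\times}}
\newcommand{\cs}{\mathrm{cs}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{On the limits of consistency of\\ Multithreshold Entropy Linear Classifier\\ and its higher order extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multithreshold Entropy Linear Classifier (MELC) selects a projection using integrals of quadratic monomials in the projected class densities. Czarnecki bounded its error by the square root of one such integral. We determine how far this bound can be improved. Suppose that the data have unit diameter, the projected densities are at most $M$, and the optimal error is at most $r$. We compute the worst case error of non-regularized MELC exactly. We then allow all monomials of degree at most $k$, with integrals known to arbitrarily fine positive precision for all directions and bandwidths. The best rule of this kind has worst case excess error of order $\min\{1,\sqrt{Mr}/k\}$, so no degree removes the square root. For unbounded supports, every translation invariant criterion of finite order can be almost as bad as guessing on an almost separable problem.
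\end{abstract}

\section{Introduction}

Classifiers are usually trained on a surrogate of the number of mistakes. Over all measurable functions, the common convex surrogates lead to the Bayes rule~\cite{bjm}. Within a restricted class of models they need not lead to the best member, and two questions arise. How large can the error of the selected model be? Would another surrogate of the same kind do better? For linear classifiers, Ben-David et al.~\cite{blss} showed that hinge loss has essentially the best guarantee among convex losses.

Multithreshold Entropy Linear Classifier of Czarnecki and Tabor~\cite{ct} uses a different kind of surrogate. It projects the class densities $f_-,f_+$ on a unit vector $v$ and scores $v$ by integrals of products of the projections $v^Tf_\pm$. Czarnecki~\cite{cz} showed that its non-regularized version selects an optimal projection for separable and for radial normal distributions, and remarked that general consistency appears to fail. His main theorem states that for data of unit diameter
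\begin{equation}\label{eq:cz}
\risk(v):=\int\min\{v^Tf_-,v^Tf_+\}\ \le\ \Big(\int (v^Tf_-)(v^Tf_+)\Big)^{1/2}.
\end{equation}
The attraction of this objective, and of related ones in information theoretic learning~\cite{principe,torkkola}, is that the integrand is a polynomial in the densities. For Gaussian kernel estimates the integral then has a closed form. The natural way to improve (\ref{eq:cz}) while keeping this property is to raise the degree.

In this paper we answer both questions for such surrogates. Let the projected densities be bounded by $M$, and let $\min_v\risk(v)\le r$. We show that the worst case of non-regularized MELC is exactly $\min\{1,r+\sqrt{r(r+M-2)}\}$, and that for small $r$ regularization multiplies it by $\sqrt{M/2}$ (Theorem~\ref{th:melc}). Our main result is that the best rule of degree $k$ has worst case excess error
$$
\min\{1,\sqrt{Mr}/k\}
$$
up to absolute constants (Theorem~\ref{th:main}). Finally we construct smooth problems on which no translation invariant statistic of $k$ points distinguishes an almost perfect direction from an almost useless one (Theorem~\ref{th:blind}).

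Arbitrarily tight bounds on the Bayes error are known in terms of the posterior probability~\cite{ad,wisler}, but these involve ratios of densities. The work closest to our main result concerns functional estimation, where polynomial approximation and moment matching are standard tools~\cite{lns,cl}. Jiao, Han and Weissman~\cite{jhw} approximate $|x-y|$ with error $O(\sqrt{x+y}/k+k^{-2})$. This would give an excess of $O(\sqrt M/k)$, with no gain for small $r$. Canonne et al.~\cite{cjkl} match moments under asymmetric constraints for nearly equal distributions, whereas ours are nearly disjoint. We also have to control all projections of one distribution simultaneously. Closest to Theorem~\ref{th:blind} is the result of Liu and Ruan~\cite{lr} that, for each radial kernel, maximizing kernel dependence can omit a relevant feature. Our example works for all translation invariant kernels at once, and for any prescribed order.

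\section{Multithreshold Entropy Linear Classifier}

A \emph{problem} is a pair $f=(f_-,f_+)$ of probability densities on $\R^d$, $d\ge2$. For a unit vector $v$, we write $v^Tf_\pm$ for the density of $v^TX$ when $X\sim f_\pm$. As in~\cite{cz}, we call $\risk(v)$ from (\ref{eq:cz}) the error of $v$. It is twice the infimum of the balanced error over multithreshold classifiers on this projection, so $\risk(v)=1$ corresponds to guessing. The maps $v\mapsto v^Tf_\pm$ are continuous in $L^1$, since rotations act continuously on $L^1(\R^d)$. Hence $\risk^*=\min_v\risk(v)$ exists.

\begin{definition}[Bounded problems]
The class $\cF_M$ consists of the problems, in any dimension, for which the union of the two supports has diameter at most $1$ and $v^Tf_\pm\le M$ for all unit $v$. The class $\cF_{M,r}$ consists of those which also have $\risk^*\le r$.
\end{definition}

Let $N_\sigma$ be the centered normal distribution with standard deviation $\sigma$, with $N_0=\delta_0$. We use the following objectives.
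\begin{itemize}
\item The \emph{information potentials} of order $i+j\ge1$ with bandwidths $\sigma=(\sigma_-,\sigma_+)\in[0,1]^2$ are
$$
\ip_{ij}(v,\sigma)=\int (v^Tf_-*N_{\sigma_-})^i\,(v^Tf_+*N_{\sigma_+})^j,\qquad \ip_{ij}(v)=\ip_{ij}(v,0).
$$
\item \emph{Non-regularized MELC} minimizes $\cip(v)=\ip_{11}(v)$.
\item \emph{Full MELC} maximizes the Cauchy--Schwarz divergence $-2\ln\cs(v)$, where
$$
\cs(v)=\ip_{11}(v)\big/\sqrt{\ip_{20}(v)\,\ip_{02}(v)}.
$$
\end{itemize}
In practice $v^Tf_\pm$ is replaced by the Gaussian kernel estimate $\llbracket v^TX_\pm\rrbracket$ from a sample $X_\pm$, with Silverman's bandwidth $(4/(3|X_\pm|))^{1/5}\,\mathrm{std}(v^TX_\pm)$. A routine argument shows that this does not matter in the limit. The standard probabilistic inequalities used in this paper can be found in~\cite{dgl}.

\begin{observation}\label{ob:sample}
For $f\in\cF_M$ and $1\le p<\infty$, almost surely $\sup_v\|\llbracket v^TX_\pm\rrbracket-v^Tf_\pm\|_p\to0$ as $n=|X_\pm|\to\infty$.
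\end{observation}
\begin{proof}
The covariance of $f_\pm$ is positive definite, so the bandwidth $\sigma$ is eventually of order $n^{-1/5}$, uniformly in $v$. Integration by parts and the Vapnik--Chervonenkis inequality for halfspaces give
$$
\sup_v\|\llbracket v^TX_\pm\rrbracket-v^Tf_\pm*N_\sigma\|_\infty=O\big(n^{1/5}\sqrt{\ln n/n}\big).
$$
Both functions have mass $o(1)$ outside a common interval of length $3$, so their $L^1$ distance tends to zero too. Next, $v^Tf_\pm*N_\sigma\to v^Tf_\pm$ in $L^1$ uniformly in $v$, because the projections form a compact subset of $L^1$. All these functions are at most $M+o(1)$, which gives the claim for every $p$.
\end{proof}

Thus all accumulation points of the empirical MELC directions optimize the corresponding population objective. Moreover, the classifier which compares the two estimates along $v$ has doubled balanced error $\risk(v)+o(1)$, uniformly in $v$. From now on we work with distributions.

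\begin{definition}[Rules of order $k$]\label{def:rule}
A rule of order $k$ is an arbitrary map which receives a table of the values $\ip_{ij}(v,\sigma)$, for all $v$, all $\sigma$ and $1\le i+j\le k$, and returns a unit vector $\hat v$. Its excess at precision $\tau>0$ is the supremum of $\risk(\hat v)-\risk^*$ over $f\in\cF_{M,r}$ and over tables whose entries are within $\tau$ of the true ones. We denote by $\mathcal{E}_k(M,r)$ the infimum of this excess over all rules and all $\tau>0$.
\end{definition}

Both versions of MELC have order $2$. A general rule may combine the potentials nonlinearly, tune the bandwidths and compare different directions. The rule and the precision may depend on $k$, $M$ and $r$. Below, $c$ and $C$ denote positive absolute constants which may change between occurrences.

\section{MELC worst case error}

We begin with a sharper form of (\ref{eq:cz}).

\begin{observation}\label{ob:two}
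Let $M>2$, $f\in\cF_M$ and $R=\risk(v)$. Then
$$
\frac{MR^2}{M-2+2R}\le\cip(v)\le MR.
$$
\end{observation}
\begin{proof}
Let $m$ and $u$ be the minimum and the maximum of the two projected densities, on a unit interval containing their supports. Then $\int m=R$, $\int u=2-R$ and $\cip(v)=\int mu\le MR$. For every real $z$,
$$
mu\ge (2z-z^2/M)\,m+(z^2/M)\,u-z^2.
$$
Indeed, the difference of the two sides is affine in $u\in[m,M]$, and equals $(m-z)^2$ and $m(M-z)^2/M$ at the endpoints. Integration gives $\cip(v)\ge 2zR-z^2(M-2+2R)/M$. It remains to maximize over $z$.
\end{proof}

For lower bounds we need problems with prescribed behavior in two directions and with no unexpectedly good third direction. An \emph{$L$-profile} is a probability measure $\mu$ on $[0,L]^2$ under which both coordinates have mean $1$. It describes the values of a pair of densities on the unit interval. Put
$$
\ov(\mu)=\int\min\{x,y\}\,d\mu,\qquad m_{ij}(\mu)=\int x^iy^j\,d\mu .
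$$
We cover the unit circle by $V_1=\{|v_1|\ge|v_2|\}$ and $V_2=\{|v_2|\ge|v_1|\}$.

\begin{lemma}\label{lem:plane}
Let $\mu,\nu$ be $L$-profiles, $L<M$ and $k\ge2$. There are a constant $Q>0$ and planar problems in $\cF_M$, indexed by $N\to\infty$, with the following properties, uniformly in $v$ and $\sigma$.
\begin{enumerate}
\item[(a)] $\risk(e_1)\to\ov(\mu)$, and $\risk(v)\ge\ov(\nu)-o(1)$ on $V_2$.
\item[(b)] For $i+j=2$ we have $\ip_{ij}(e_2)\to Q\,m_{ij}(\nu)$, and on $V_1$
$$
\ip_{ij}(v)=Q\big(1-\kappa+\kappa\, m_{ij}(\mu)\big)+o(1),
$$
where $\kappa=\kappa_N(v)\in[0,1]$ does not depend on $i,j$.
\item[(c)] If $m_{ij}(\mu)=m_{ij}(\nu)$ whenever $i+j\le k$, then for $1\le i+j\le k$
$$
\ip_{ij}((v_1,v_2),\sigma)-\ip_{ij}((v_2,v_1),\sigma)\to0 .
$$
\end{enumerate}
\end{lemma}
\begin{proof}
Project the uniform measure on a centered sphere of diameter $1-2\eta$ in $\R^3$ to the plane, and convolve it with a smooth radial density supported in the disc of radius $\eta$. We get a smooth radial density $\phi$ supported in a disc of diameter $1$. All its projections equal the same density $q$. By Archimedes' theorem one dimensional projections of the sphere are uniform, so $q\le1/(1-2\eta)$. Fix $\eta$ so that $L\max q<M$, and put $Q=\int q^2$.

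Let $A_l=(A_l^-,A_l^+)\sim\mu$ and $B_l=(B_l^-,B_l^+)\sim\nu$, $l\in\mathbb{Z}$, be independent. Put $a_\pm(t)=A^\pm_{\lfloor Nt\rfloor}$, $b_\pm(t)=B^\pm_{\lfloor Nt\rfloor}$ and
$$
g_\pm=\phi(x)a_\pm(x_1)b_\pm(x_2),\qquad g^1_\pm=\phi(x)a_\pm(x_1),\qquad g^2_\pm=\phi(x)b_\pm(x_2).
$$
Implied constants in this proof may depend on $\phi$, $L$ and $k$.

\emph{Step 1. For $e=1,2$ we have $\sup_{v\in V_e}\|v^Tg_\pm-v^Tg^e_\pm\|_\infty\to0$ in probability.}
By symmetry take $e=1$. With $\alpha=t/v_1$ and $\beta=-v_2/v_1\in[-1,1]$, the difference at $t$ is
$$
\frac1{|v_1|}\int_{-1}^1\phi(\alpha+\beta s,s)\,a_\pm(\alpha+\beta s)\,(b_\pm(s)-1)\,ds .
$$
Replace $\phi$ by its averages on the cells of the grid of mesh $1/N$. The integrand becomes a bounded step function with $O(N)$ jumps. Then replace the integral by a Riemann sum with step $N^{-2}$. Both replacements cost $O(1/N)$.

The sum depends on $(\alpha,\beta)$ only through the position of this point relative to the $O(N^3)$ lines $\alpha+\beta s=l/N$, where $s$ is a node and $|l|\le N$. So there are $O(N^6)$ different sums. Given the $A_l$, each has the form $\sum_l c_l(B_l^\pm-1)$ with $O(N)$ terms and $c_l=O(1/N)$. By Hoeffding's inequality its modulus exceeds $\eps$ with probability at most $2e^{-\Omega(\eps^2N)}$. The union bound completes this step.

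\emph{Step 2. Let $\psi(x,y)$ be $\min\{x,y\}$ or $x^iy^j$ with $1\le i+j\le k$, and let
$$
J(v,\sigma)=\int\psi(v^Tg_-*N_{\sigma_-},\,v^Tg_+*N_{\sigma_+}).
$$
Then $\sup_{v,\sigma}|J-\E J|\to0$ in probability.}
The projections never exceed $L^2\max q$, so $J$ is Lipschitz with respect to the $L^1$ norms of the two arguments of $\psi$. Changing one of the $O(N)$ relevant variables $A_l,B_l$ changes $g_\pm$ by $O(1/N)$ in $L^1$. McDiarmid's inequality gives $\mathbb{P}(|J-\E J|>\eps)\le2e^{-\Omega(\eps^2N)}$ for fixed $v,\sigma$. The functions $g_\pm$ have total variation $O(N)$, so a rotation or translation of size $\theta$ changes them by $O(N\theta)$ in $L^1$. Hence $J$ is $O(N)$-Lipschitz in $(v,\sigma)$, and a union bound over a net of size $O((N/\eps)^3)$ applies.

\emph{Step 3. Expectations.}
The differences in Step 1 are bounded and supported in a unit interval. So for $\sigma=0$ and $v\in V_e$ we may compute $\E J$ with $g^e$ in place of $g$, at a uniform cost of $o(1)$. The identities $e_1^Tg^1_\pm=qa_\pm$ and $e_2^Tg^2_\pm=qb_\pm$ give the two limits in (a) and (b). The rest of (a) follows from
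$$
\E\int\min\{v^Tg^2_-,v^Tg^2_+\}\ge\E\int_{\R^2}\min\{g^2_-,g^2_+\}=\ov(\nu).
$$
Next, $v^Tg^1_\pm=\sum_lw_lA_l^\pm$ with deterministic functions $w_l\ge0$ whose sum is $q$. For $i+j=2$ the expected potential is therefore $Q+(m_{ij}(\mu)-1)\int\sum_lw_l^2$. This is (b) with $\kappa=Q^{-1}\int\sum_lw_l^2$.

For $\psi=x^iy^j$, the quantity $J$ is a polynomial of degree at most $k$ in each pair $A_l$ and each pair $B_l$. Under the assumption of (c), its expectation does not change when $\mu$ and $\nu$ are interchanged. Since $\phi$ is radial, this interchange amounts to swapping $v_1$ and $v_2$.

Finally, choose for each large $N$ a realization in which the errors of Steps 1 and 2 are $o(1)$. Step 2 with $i+j=1$ gives $\int g_\pm\to1$. The densities $f_\pm=g_\pm/\int g_\pm$ thus satisfy (a)--(c), and by Step 1 their projections are at most $L\max q+o(1)<M$.
\end{proof}

\begin{theorem}\label{th:melc}
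Let $M>2$ and $0<r<1$. The supremum of $\risk(\hat v)$ over $f\in\cF_{M,r}$ and over the solutions $\hat v$ of non-regularized MELC equals
$$
\min\big\{1,\ r+\sqrt{r(r+M-2)}\big\}.
$$
For full MELC the supremum is $(1+o(1))\sqrt{M(M-2)r/2}$ as $r\to0$ with $M$ fixed. Both lower bounds hold in the plane, however ties are broken.
\end{theorem}
\begin{proof}
Let $v^*$ minimize $\risk$ and let $R=\risk(\hat v)$. For non-regularized MELC, Observation~\ref{ob:two} and $\cip(\hat v)\le\cip(v^*)$ give $R^2\le r(M-2+2R)$. Together with $R\le1$, this is the upper bound.

For full MELC, split a unit interval containing the supports of $v^{*T}f_\pm$ into the set $E$ on which the negative class has the larger density, and its complement. Each class has mass at least $1-r$ on its own part. By the Schwarz inequality,
$$
\ip_{20}(v^*)\,\ip_{02}(v^*)\ge\frac{(1-r)^4}{|E|(1-|E|)}\ge4(1-r)^4 .
$$
As $\ip_{20},\ip_{02}\le M$ in every direction, we obtain
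$$
\frac{R^2}{M-2+2R}\le\cs(\hat v)\le\cs(v^*)\le\frac{Mr}{2(1-r)^2},
$$
which gives the second upper bound.

For the lower bounds take $2<L<M$, $0<r'<r$ and $0<R<1$. Put $u=2(1-r')/(1-r'/L)\le2$ and $w=(L-2+2R)/L\ge R$. Consider the $L$-profiles
\begin{align*}
\mu&=\tfrac{r'}L\,\delta_{(L,L)}+\tfrac12\big(1-\tfrac{r'}L\big)\big(\delta_{(u,0)}+\delta_{(0,u)}\big),\\
\nu&=w\,\delta_{(R/w,R/w)}+\tfrac{1-R}L\big(\delta_{(L,0)}+\delta_{(0,L)}\big).
\end{align*}
They are symmetric, and
\begin{align*}
\ov(\mu)&=r', & m_{11}(\mu)&=Lr', & 0\le m_{20}(\mu)-m_{11}(\mu)&\le2,\\
\ov(\nu)&=R, & m_{11}(\nu)&=R^2/w<1, & m_{20}(\nu)-m_{11}(\nu)&=L(1-R).
\end{align*}
For large $N$ the problems of Lemma~\ref{lem:plane} belong to $\cF_{M,r}$.

If $R^2<r'(L-2+2R)$, then $m_{11}(\nu)<\min\{1,m_{11}(\mu)\}$. By (b), for large $N$ the direction $e_2$ has smaller $\cip$ than every direction in $V_1$. So all minimizers lie in $V_2$, and by (a) their error is at least $R-o(1)$. Every $R$ below the claimed supremum satisfies this condition when $L$ and $r'$ are close to $M$ and $r$.

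Similarly, (b) gives $\cs(v)\ge m_{11}(\mu)/m_{20}(\mu)-o(1)$ on $V_1$, and $\cs(e_2)\to m_{11}(\nu)/m_{20}(\nu)$. The second ratio is smaller than the first whenever
$$
R^2<\tfrac12\,r'L(L-2+2R)(1-R).
$$
Then all solutions of full MELC have error at least $R-o(1)$. Letting $L\to M$ and $r'\to r$ gives the matching asymptotic lower bound.
\end{proof}

\section{Higher order MELC consistency}

To improve on (\ref{eq:cz}) we approximate the minimum by polynomials, with an error that vanishes when either density does. As in~\cite{jhw}, we pass through square roots. We combine this with the classical kernels of Jackson and Fej\'er and the usual subtraction of boundary values.

\begin{lemma}\label{lem:poly}
For $k\ge2$ there are polynomials $P\ge0$ and $W$ of total degree at most $k$ such that, for $x,y\in[0,1]$ and $m=\min\{x,y\}$,
$$
|P(x,y)-m|\le C\sqrt m/k,\qquad \tfrac1{10}\min\{m,k^2m^2\}\le W(x,y)\le2m .
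$$
\end{lemma}
\begin{proof}
Let $n=\lfloor k/4\rfloor$. Jackson's kernel~\cite[Chapter 7]{dl} is an even trigonometric polynomial of degree at most $n$ which is a probability density on $[-\pi,\pi]$ with first absolute moment at most $C/(n+1)$. Convolve
$$
F(s,t)=\min\{|\sin(s/2)|,|\sin(t/2)|\}
$$
with it in each variable, and call the result $G$. Then $G$ is $\frac12$-Lipschitz and even in each variable, and $|G-F|\le C/k$. It is a polynomial of total degree at most $2n$ in $x=\sin^2(s/2)$ and $y=\sin^2(t/2)$. The same is true of
$$
H(s,t)=G(s,t)-G(s,0)-G(0,t)+G(0,0).
$$
Since $F$ vanishes on the axes, $|H-F|\le C/k$. For $s,t\in[0,\pi]$ the Lipschitz property gives $|H|\le\min\{s,t\}\le\pi F$. As $F=\sqrt m$, the polynomial $P=H^2$ satisfies $|P-m|=|H-F|\,|H+F|\le C\sqrt m/k$.

Now write $z=(x+y)/2=\sin^2\theta$ with $\theta\in[0,\pi/2]$. The function
$$
S(z)=\Big(\frac{\sin k\theta}{k\sin\theta}\Big)^2=1-\frac2{k^2}\sum_{|j|<k}(k-|j|)\sin^2j\theta
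$$
is a polynomial in $z$ of degree $k-1$, with $S(0)=1$ and $0\le S\le1$. For $\theta\le\pi/(2k)$, the bound $|\sin j\theta|\ge2|j|\theta/\pi$ gives $1-S\ge4(k^2-1)\theta^2/(3\pi^2)\ge k^2z/10$. For larger $\theta$ we have $k\sin\theta\ge\sqrt2$, so $1-S\ge\frac12$. Since $z\ge m$ and $m\le xy/z\le2m$, we can take $W=xy(1-S(z))/z$.
\end{proof}

For $k=2$ we have $W=xy$, the integrand of MELC. The next result is the order $k$ version of (\ref{eq:cz}).

\begin{proposition}\label{pr:upper}
For $k\ge2$ there is a continuous function $U_k(v)$ of the numbers $\ip_{ij}(v)$, $1\le i+j\le k$, depending only on $k$ and $M$, such that on $\cF_M$
$$
\risk(v)\le U_k(v)\le\risk(v)+C\sqrt{M\risk(v)}/k .
$$
\end{proposition}
\begin{proof}
Put $\gamma=\sqrt M/k$ and $R=\risk(v)$. Let $\Psi_P=\int MP(v^Tf_-/M,v^Tf_+/M)$, and define $\Psi_W$ likewise. Both polynomials vanish at the origin, so these are linear combinations of potentials. Lemma~\ref{lem:poly} and the Schwarz inequality on a unit interval give, for an absolute constant $C_1$,
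$$
|\Psi_P-R|\le C_1\gamma\sqrt R,\qquad \Psi_W\le2R,\qquad R\le10\Psi_W+\gamma\sqrt{10\Psi_W}.
$$
The first inequality implies $|\sqrt{\Psi_P}-\sqrt R|\le C_1\gamma$. Define
$$
U_k=\min\Big\{\big(\sqrt{|\Psi_P|}+C_1\gamma\big)^2,\ 10\Psi_W+\gamma\sqrt{10|\Psi_W|}\Big\}.
$$
Both entries are at least $R$. If $R\ge\gamma^2$, the first is at most $(\sqrt R+2C_1\gamma)^2\le R+C\gamma\sqrt R$. If $R\le\gamma^2$, the second is at most $25\gamma\sqrt R$.
\end{proof}

The next lemma shows that no function of these potentials is tighter, except for the constant. Its first case is a form of the one variable moment matching used in~\cite{jhw}. In the second case, which produces the square root as $r\to0$, both densities vary.

\begin{lemma}\label{lem:moments}
For $k\ge2$, $L\ge5/2$ and $0<r\le1$ there are $L$-profiles $\mu,\nu$ such that $m_{ij}(\mu)=m_{ij}(\nu)$ for $i+j\le k$, and
$$
\ov(\mu)\le r/5,\qquad \ov(\nu)-\ov(\mu)\ge c\min\{1,\sqrt{Lr}/k\}.
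$$
\end{lemma}
\begin{proof}
Put $\gamma=\sqrt L/k$ and $\Delta=\min\{1,\gamma\sqrt r\}$. It suffices to find a signed measure $\Sigma=\Sigma^+-\Sigma^-$ on $[0,L]^2$ which annihilates polynomials of degree at most $k$ and satisfies
\begin{equation}\label{eq:sigma}
\begin{gathered}
\int(1+x+y)\,d|\Sigma|\le C,\qquad \int\min\{x,y\}\,d\Sigma^-\le Cr,\\
\int\min\{x,y\}\,d\Sigma\ge c\Delta .
\end{gathered}
\end{equation}
Indeed, $\Sigma^-/(5C)$ and $\Sigma^+/(5C)$ then have the same mass and first moments, all at most $1/5$. Add to both the same atoms at $(L,0)$ and $(0,L)$ to make the first moments equal to $1$. This uses mass at most $2/L\le4/5$. Putting the remaining mass at the origin gives $\mu$ and $\nu$.

Fix a real even Schwartz function $K$ with $\int K(u)e^{\ii tu}du=1$ for $|t|\le2$. Let $D_h(u)=\frac12K(u+h)+\frac12K(u-h)-K(u)$. By Taylor's formula there is an absolute constant $A\ge1$ such that
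$$
\int(1+u^2)|D_h(u)|\,du\le Ah^2\qquad(0<h\le1).
$$
Let $h\le h_0:=1/(10A)$ and $\xi(u)=L\sin^2(\theta+u/k)$. Note that $\sqrt\xi$ is $\gamma$-Lipschitz. Let $\zeta$ be the image of $D_h(u)\,du$ under $\xi$, and put
$$
\omega=\tfrac12\delta_{\xi(h)}+\tfrac12\delta_{\xi(-h)}-\delta_{\xi(0)}-\zeta .
$$
The total variations of $\zeta$ and $\omega$ are at most $Ah^2$ and $3$. If $p$ is a polynomial of degree at most $k$, then $p\circ\xi$ has frequencies in $[-2,2]$ and is reproduced by convolution with $K$. Therefore $\int p\,d\omega=0$.

\emph{Case $r\ge\gamma^2$.} Take $h=h_0$, choose $\theta\in(0,\pi/4)$ with $\xi(0)=r$, and let $\Sigma=-\omega\otimes\delta_r$. The first two conditions in (\ref{eq:sigma}) follow from $\xi(u)\le2r(1+u^2)$ and $y=r$. We have $\theta\ge\sqrt{r/L}\ge1/k$, so $\sqrt r-\sqrt{\xi(-h)}\ge\gamma h\cos\theta$. Thus $r-\xi(-h)\ge\gamma h\sqrt{r/2}$. Also $(r-\xi(u))_+\le2\gamma\sqrt r\,|u|\le\gamma\sqrt r(1+u^2)$ for all $u$. Since $\omega$ annihilates constants,
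$$
\int\min\{x,y\}\,d\Sigma=\int(r-x)_+\,d\omega\ge\gamma\sqrt r\Big(\frac h{\sqrt8}-Ah^2\Big)\ge\frac{h_0}4\,\Delta .
$$

\emph{Case $r<\gamma^2$.} Take $\theta=0$ and $h=h_0\sqrt\Delta/\gamma\le h_0$. Then $\omega=\delta_z-\delta_0-\zeta$, where
$$
\tfrac12\gamma^2h^2\le z=\xi(h)\le\gamma^2h^2\le1,\qquad \int x\,d|\zeta|\le A\gamma^2h^2 .
$$
So $\Sigma=\omega\otimes\omega$ satisfies the first condition in (\ref{eq:sigma}). Expand this product. The terms containing $\delta_0$ live on the axes, where $\min\{x,y\}=0$. The term $\delta_z\otimes\delta_z$ is positive. The integrals of $\min\{x,y\}$ against the absolute values of the three remaining terms add up to at most
$$
2zAh^2+A\gamma^2h^2\cdot Ah^2\le3A^2\gamma^2h^4 .
$$
Since $\gamma^2h^4\le\Delta^2/\gamma^2\le r$, the second condition holds. Finally,
$$
\int\min\{x,y\}\,d\Sigma\ge z-3A^2\gamma^2h^4\ge\tfrac14\gamma^2h^2=\tfrac14h_0^2\Delta .
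$$
This proves (\ref{eq:sigma}) in both cases.
\end{proof}

These pieces give our main result.

\begin{theorem}\label{th:main}
There are absolute constants $c,C>0$ such that for all $k\ge2$, $M\ge3$ and $0<r\le1$,
$$
c\min\Big\{1,\frac{\sqrt{Mr}}k\Big\}\le\mathcal{E}_k(M,r)\le C\min\Big\{1,\frac{\sqrt{Mr}}k\Big\}.
$$
The upper bound is attained in every dimension by minimizing $U_k$, which does not use $r$. The lower bound holds already in the plane.
\end{theorem}
\begin{proof}
If $\hat v$ minimizes $U_k$ and $v^*$ minimizes $\risk$, then Proposition~\ref{pr:upper} gives
$$
\risk(\hat v)\le U_k(\hat v)\le U_k(v^*)\le\risk^*+C\sqrt{Mr}/k .
$$
The potentials lie in $[0,M^{k-1}]$, and $U_k$ is uniformly continuous on bounded sets. So minimizing it to within $\tau$ on a table of precision $\tau$ adds a term which tends to zero with $\tau$, uniformly over $\cF_M$. The excess is also at most $1$.

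For the lower bound, fix a rule and $\tau>0$. Apply Lemma~\ref{lem:moments} with $L=5M/6$, and then Lemma~\ref{lem:plane}. Let $f$ be the resulting problem, and let $\tilde f$ be its image under swapping the coordinates. For large $N$ both belong to $\cF_{M,r}$ by (a). By (c), the exact table of $f$ is within $\tau$ of the table of $\tilde f$, so it is an admissible input for both problems. Let $\hat v$ be the answer of the rule to this table. If $\hat v\in V_2$, then by (a) its excess on $f$ is at least $\ov(\nu)-\ov(\mu)-o(1)$. If $\hat v\in V_1$, the same holds on $\tilde f$. Letting $N\to\infty$ completes the proof.
\end{proof}

In particular, no rule of fixed order guarantees an error $O((\risk^*)^\alpha)$ with $\alpha>\frac12$. To guarantee a small excess $\eps$, an order proportional to $\sqrt{Mr}/\eps$ is necessary and sufficient. By Observation~\ref{ob:sample}, the upper bound also holds in the large sample limit when $U_k$ is computed from kernel estimates. The proof of the lower bound extends to the expected excess of randomized rules, with the loss of a factor $2$.

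The constant $c$ does not depend on $\tau$, but the proof needs $\tau>0$, and we do not claim the lower bound for rules which read infinitely precise tables. Theorem~\ref{th:melc} and the theorem of the next section involve no such tolerance.

\section{Translation invariant criteria}

A potential of order at most $k$ is determined by the laws of the differences $(X_2-X_1,\dots,X_k-X_1)$ of $k$ independent points with given labels. The same holds, with $k=2$, for Fisher's ratio, the energy distance, and maximum mean discrepancy with any translation invariant kernel. We now show that for unbounded supports even exact knowledge of these laws does not help.

Distinct functions with equal higher order autocorrelations were constructed by Chazan and Weiss~\cite{cw} and by Jaming and Kolountzakis~\cite{jk}. From~\cite{jk} we take the idea of multiplying a trigonometric polynomial by a function with narrow spectrum. We amplify a small gap in statistical distance by tensor powers, in the spirit of~\cite{sv}.

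Give the torus $\T^D=(\R/2\pi\mathbb{Z})^D$ its uniform probability measure. A \emph{pattern} is a pair $a=(a_-,a_+)$ of bounded densities on $\T^D$, and $\ov(a)=\int\min\{a_-,a_+\}$. Two patterns are \emph{$k$-equivalent} if they give the same value of $\int\prod_{l=1}^ka_{y_l}(t+z_l)\,dt$ for all labels $y_l$ and shifts $z_l$.

\begin{lemma}\label{lem:pattern}
For $k\ge2$ and $\eps>0$ there is $\Lambda$ with the following property. For every $\delta>0$ there are $k$-equivalent patterns $a,b$ on $\T$ with $\ov(a)<\eps$ and $\ov(b)>1-\eps$. Their components are trigonometric polynomials of $L^2$ norm at most $\Lambda$, whose Fourier coefficients at nonzero frequencies have modulus at most $\delta$.
\end{lemma}
\begin{proof}
We will twice use the following reduction from $\T^D$ to $\T$. Convolve two $k$-equivalent patterns with the Fej\'er kernel of degree $p$ in each variable. This averages over the shifts, so it preserves equivalence. Then restrict them to the curve $t\mapsto(t,Nt,\dots,N^{D-1}t)$. For $N>2kp$, distinct frequencies in $[-kp,kp]^D$ remain distinct on this curve. So we obtain $k$-equivalent patterns on $\T$ made of trigonometric polynomials. Neither the $L^2$ norms nor the largest coefficient at a nonzero frequency increase. The overlaps change arbitrarily little if first $p$ and then $N$ are large, because Fej\'er means converge in $L^1$ and the curves equidistribute.

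Put $n=k+1$ and let $0<\eta<\pi/(2n)$. Let $\Gamma$ be the uniform density on the $\eta$-neighborhood of $\frac{2\pi}n\mathbb{Z}$ in $\T$. Define
\begin{gather*}
p_+(t)=1-\cos t,\qquad p_-(t)=1-(1-\eta)\cos t,\\
a_\pm(t)=\Gamma(t)\,p_\pm(t),\qquad b_\pm(t)=\Gamma(t-\pi/n)\,p_\pm(t).
\end{gather*}
A product of translates of $\Gamma$ has only frequencies divisible by $n$. A product of at most $k$ translates of $p_\pm$ has degree less than $n$. The integral of the product of two such functions is thus the product of their integrals. It follows that $a$ and $b$ are $k$-equivalent patterns, and so are their tensor powers on $\T^D$.

The arc $|t|\le\eta$ has probability at most $\eta^2$ under $a_+$ and at least $\eta/n$ under $a_-$. Testing whether some coordinate lies in this arc gives
$$
\ov(a^{\otimes D})\le D\eta^2+(1-\eta/n)^D .
$$
On the support of $b_\pm$ we have $p_+\ge c_n:=1-\cos(\pi/(2n))$. Hence $\int b_-^2/b_+\le1+\eta^2/c_n$, and by the Schwarz inequality
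$$
\|b_-^{\otimes D}-b_+^{\otimes D}\|_1^2\le(1+\eta^2/c_n)^D-1 .
$$
For $D=\lceil\eta^{-3/2}\rceil$ both bounds tend to zero with $\eta$. The reduction gives $k$-equivalent patterns $a',b'$ on $\T$ with $\ov(a')<\eps$ and $\ov(b')>1-\eps$. Let $\Lambda$ bound their $L^2$ norms.

Finally consider $a'_\pm(t+\lambda u^2)$ and $b'_\pm(t+\lambda u^2)$ on $\T^2$, where $u\in[0,2\pi)$. Integrating first in $t$ shows that these patterns are $k$-equivalent, with unchanged overlaps and norms. Their Fourier coefficients at $(j,j')$ are at most
$$
\Big|\frac1{2\pi}\int_0^{2\pi}e^{\ii(j\lambda u^2-j'u)}du\Big|
$$
in modulus. This is zero for $j=0\ne j'$. For $j\ne0$ it is at most $C\lambda^{-1/2}$, by boundedness of the Fresnel integrals. Take $\lambda$ large and apply the reduction again.
\end{proof}

\begin{theorem}\label{th:blind}
For $k,d\ge2$ and $0<\eps<\frac12$ there is a problem on $\R^d$, with densities in the Schwartz class, such that:
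\begin{enumerate}
\item[(a)] for all labels $y_l$ and independent $X_l\sim f_{y_l}$, the law of $(X_2-X_1,\dots,X_k-X_1)$ is invariant under permutations of the coordinates of $\R^d$;
\item[(b)] $\risk(e_1)\le\eps$, while $\risk(v)\ge1-\eps$ for every unit vector $v$ at distance at least $\eps$ from the line $\R e_1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $a,b$ from Lemma~\ref{lem:pattern} with $\delta=\eps/\Lambda$, and put
$$
F_\pm(x)=a_\pm(x_1)\,b_\pm(x_2)\cdots b_\pm(x_d).
$$
These functions have finitely many frequencies. Choose $0<\rho<\min\{1/k,\eps\}$ so small that any two of these frequencies lying within $\rho$ of one line through the origin are linearly dependent. Let $\phi$ be a radial Schwartz density whose Fourier transform is supported in the ball of radius $\rho$. For example, take the normalized square of a real radial Schwartz function with spectrum in the ball of radius $\rho/2$. Set $f_\pm=\phi F_\pm$.

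The Fourier transform of a product of at most $k$ translates of $\phi$ vanishes on $\mathbb{Z}^d\setminus\{0\}$. Hence $f_\pm$ are densities. For the same reason, and by $k$-equivalence, the density of the differences at $(z_2,\dots,z_k)$ is, with $z_1=0$,
$$
\int\prod_{l=1}^k f_{y_l}(x+z_l)\,dx=\int\prod_{l=1}^k\phi(x+z_l)\,dx\cdot\prod_{j=1}^d\int_\T\prod_{l=1}^ka_{y_l}(t+z_{l,j})\,dt .
$$
This expression is symmetric in the coordinates, which proves (a).

The projection of $\phi(x)e^{\ii\ell^Tx}$ on $v$ has Fourier transform $s\mapsto\hat\phi(sv-\ell)$. So it vanishes unless $\ell$ is within $\rho$ of $\R v$. Note also that for $X\sim\phi$ and a nonzero integer vector $w$, the variable $w^TX$ is uniform modulo $2\pi$. These facts give $e_1^Tf_\pm=(e_1^T\phi)\,a_\pm$ and $\risk(e_1)=\ov(a)<\eps$.

Now let $v$ be at distance at least $\eps$ from $\R e_1$. If no nonzero frequency of $F_\pm$ is within $\rho$ of $\R v$, then $\risk(v)=1$. Otherwise all such frequencies are multiples of one primitive integer vector $w$, and $w\ne\pm e_1$ because $\rho<\eps$. Then $f_\pm$ has the same projection on $v$ as $\phi(x)h_\pm(w^Tx)$, where $h_\pm(t)=\sum_j\hat F_\pm(jw)e^{\ii jt}$. Therefore
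$$
2(1-\risk(v))=\|v^Tf_--v^Tf_+\|_1\le\|h_--h_+\|_{L^1(\T)} .
$$
If $w$ has one nonzero coordinate, the right side equals $2(1-\ov(b))<2\eps$. If it has at least two, write $\hat F_\pm(jw)$, $j\ne0$, as a product of $d$ Fourier coefficients. Bound the factor at one nonzero coordinate by $\delta$, sum the squares of the factor at another over $j$, and bound the remaining factors by $1$. This gives $\|h_\pm-1\|_2\le\delta\Lambda=\eps$, and (b) follows.
\end{proof}

Permuting coordinates gives $d$ problems with identical laws of differences and with disjoint sets of useful directions. Any rule based on these laws, even a randomized one, thus has $\risk(\hat v)\ge1-\eps$ with probability at least $1-1/d$ on one of them, although $\risk^*\le\eps$.

For $k\ge3$ such an example cannot have compact support. A compactly supported density on the line is determined up to translation by its triple correlation~\cite[Theorem 2.2]{jk}. The mean of a difference between the classes then fixes the relative position of $v^Tf_-$ and $v^Tf_+$, and hence $\risk(v)$.

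\section{Numerical illustration}

Table~\ref{tab} evaluates the formula of Theorem~\ref{th:melc}. The worst case reaches the level of guessing exactly when $r\ge1/M$. For instance, with $M=100$ the best multithreshold classifier can have balanced error below $0.5\%$, while the limiting balanced error of non-regularized MELC is arbitrarily close to $50\%$.

\begin{table}[htb]
\centering
\begin{tabular}{lrrrr}
\toprule
 & $r=10^{-4}$ & $r=10^{-3}$ & $r=10^{-2}$ & $r=10^{-1}$\\
\midrule
$M=3$ & 0.010 & 0.033 & 0.110 & 0.432\\
$M=10$ & 0.028 & 0.090 & 0.293 & 1.000\\
$M=100$ & 0.099 & 0.314 & 1.000 & 1.000\\
\bottomrule
\end{tabular}
\caption{Worst case value of $\risk(\hat v)$ for non-regularized MELC on $\cF_{M,r}$.}
\label{tab}
\end{table}

\section{Conclusions}

The square root in Czarnecki's bound is shared by all criteria built from information potentials of bounded order. On bounded problems, passing to order $k$ improves the worst case excess error by a factor proportional to $k$, and no further improvement is possible at any positive precision. Among quadratic criteria, non-regularized MELC is optimal up to a constant, while the full Cauchy--Schwarz divergence loses a factor of $\sqrt{M/2}$ on nearly separable problems. For unbounded supports, no translation invariant criterion of finite order has a nontrivial guarantee in terms of a positive optimal error alone. A universally consistent variant of MELC must therefore let the order grow or use an objective of a different kind.

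\end{document}
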